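# SHARP EXACT REALIZATION OF NEURAL NETWORKS BY TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which shallow networks a softmax transformer on $n\ge3$ tokens in $\mathbb R^d$ computes exactly for every activation, and at what cost. (i) They are the networks whose output weights satisfy a linear balance condition; one padding token removes the condition. (ii) Model width $2d+1$ suffices, with one scalar head and one hidden unit per block, and no smaller width suffices for any choice of the other dimensions. (iii) For families with shared weights, we find the minimal depth up to absolute constants, for all wide architectures and for narrow ones of standard proportions. The lower bounds allow input-dependent attention and arbitrary real weights. They rest on a deformation of the transformer's computation obtained from the Ax–Schanuel theorem.

## 1 INTRODUCTION

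### 1.1 Main results

Anonymous (2026, Theorem 3.2) shows that positional transformers exactly realize shallow networks whose weights are shared across output positions, for any activation, and derives an approximation theory from this. That theorem gives sufficient conditions only. It does not say which other networks can be realized, or how much width and depth are needed. We address these three questions for the same architecture.

**The realizable networks.** Group the neurons of a network by their slope along the constant sequences $(x,\dots,x)$. The network is realizable for every activation if and only if each group of nonzero slope has the same total output weight at all positions (Theorem 3.2). After one zero token is appended, every shallow network is realizable (Corollary 3.4).

**Minimal width.** All these networks are realized at model width $2d+1$. The earlier theorem needs at least $2d+3$, for shared families alone. An explicit shared family cannot be realized at width $2d$, even on a small ball (Theorem 4.1). The minimal width is therefore exactly $2d+1$.

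**Minimal depth.** Let the transformer have model width $w$, $H$ heads of dimension $t$, and feed-forward width $q$. For shared families of hidden width $m\ge8n^2d$, the minimal depth has order

$$1+\frac mq+\frac{nd}{Ht}+\log_{H+1}n\quad\text{(wide case)},\qquad \frac mq+\frac{mnd}{wHt}\quad\text{(narrow case)}.$$

Theorem 4.2 specifies the two cases. For one wide head and $q=m$, the optimum is $\log_2n+O(1)$ blocks, where the earlier construction uses $n$.

**ReLU networks.** We also characterize the continuous piecewise affine maps that are ReLU transformers. On compact sets, every ReLU network, of any depth and width, is realized at model width $2d+2$ (Theorem 3.5).

### 1.2 Relation to the state of the art

**Exact realization.** The closest result is the theorem of Anonymous (2026) just described. Its version for masked attention (de Feo, 2026, Theorem 3.3) permits arbitrary position-dependent biases at width $2d+n+1$. For unmasked attention, Theorem 3.2 covers these at width $2d+1$.

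Gu et al. (2026) realize maxout and ReLU networks on compact sets using hardmax attention, an auxiliary token, and a model width that grows with $n$ and with the network. Hong et al. (2027) emulate networks on compact sets using softmax attention, ReLU sublayers, and tokens of dimension at least $3d+n$. Their emulation is exact for ReLU and approximate for general activations.

**Lower bounds.** He et al. (2026) bound approximation errors from below through VC dimension. Ran-Milo (2026) shows that softmax normalization forces attention sinks on certain tasks; normalization is also the source of our balance condition. We know of no earlier necessary and sufficient condition, or matching width or depth bound, for exact realization with general activations.

**Techniques.** Undoing the softmax mixing in the output projection, and the encoding $(1,i,i^2)$, come from Anonymous (2026). Computing in occupied registers and then restoring them is the method of Ben-Or & Cleve (1992). Our logarithmic gathering follows the communication pattern of Bruck et al. (1997), and the ReLU construction uses running maxima as in Hanin (2019). Marcotte & Bruna (2026) apply the Ax–Schanuel theorem to attention in an interpolation problem, also adjoining the exponentials of the coordinates.

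**Outline.** Section 2 fixes the architecture. Section 3 states the realization theorems, Section 4 their optimality, and Section 5 a consequence for approximation. Appendix A lists notation, and Appendix B contains all proofs.

## 2 TRANSFORMER ARCHITECTURE

We use the architecture of Anonymous (2026): the encoder of Vaswani et al. (2017), without masks or layer normalization. Throughout, $n\ge2$, $d\ge1$ and $N=nd$.

**Definition 2.1 (Positional transformer).** Let $\mathfrak a=(w,L,H,t,q)$ be positive integers and let $\sigma:\mathbb R\to\mathbb R$. An input $X\in\mathbb R^{d\times n}$ is embedded as $E_{\rm in}X+P_{\rm pos}\in\mathbb R^{w\times n}$. A block sends a state $Z=(z_1,\dots,z_n)$ to

$$U+B_2\,\sigma(B_1U+b_1\mathbf 1^\top)+b_2\mathbf 1^\top,$$

where

$$U=Z+\sum_{h=1}^HW_O^hW_V^hZ\,\Pi_h^\top,\qquad (\Pi_h)_{ij}=\frac{\exp\langle W_Q^hz_i,W_K^hz_j\rangle}{\sum_l\exp\langle W_Q^hz_i,W_K^hz_l\rangle}.$$

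Here $W_Q^h,W_K^h,W_V^h,(W_O^h)^\top\in\mathbb R^{t\times w}$, $B_1,B_2^\top\in\mathbb R^{q\times w}$, $b_1\in\mathbb R^q$ and $b_2\in\mathbb R^w$. After $L$ blocks with independent parameters, the state is multiplied by a readout matrix in $\mathbb R^{d\times w}$. The resulting maps form the class $\mathcal T_{\mathfrak a}(\sigma)$. The number of parameters is

$$P_{\mathfrak a}=w(2d+n)+L(4Htw+2qw+q+w).\tag{1}$$

## 3 EXACT REALIZATION

### 3.1 The exact realization theorem

A shallow network with $M\ge1$ neurons is given by matrices $A_j,C_j\in\mathbb R^{d\times n}$ and biases $b_j\in\mathbb R$. With activation $\sigma$ it computes

$$\Phi^\sigma(X)=C_0+\sum_{j=1}^MC_j\,\sigma(u_j(X)),\qquad u_j(X)=\langle A_j,X\rangle+b_j.\tag{2}$$

**Definition 3.1 (Balance).** The *slope* of an affine form $u=\langle A,\cdot\rangle+b$ is $\alpha(u)=A\mathbf 1\in\mathbb R^d$, so that $u(x\mathbf 1^\top)=\langle\alpha(u),x\rangle+b$. Put

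$$S_\alpha=\sum_{j\ge1:\ \alpha(u_j)=\alpha}C_j.$$

The network is *balanced* if $S_\alpha$ has equal columns for every $\alpha\ne0$.

The *shared families* of hidden width $m$, treated by Anonymous (2026), have output columns

$$\Phi_i(X)=c_0+\sum_{j=1}^mc_j\,\sigma(\langle A_j,X\rangle+D_ji+b_j),\qquad c_j\in\mathbb R^d.\tag{3}$$

Such a family has $nm$ neurons, with output matrices $c_je_i^\top$. It is balanced because $\sum_ic_je_i^\top=c_j\mathbf 1^\top$. It stays balanced if the biases $D_ji+b_j$ are replaced by arbitrary numbers.

The results of this section are proved in Appendix B.1.

**Theorem 3.2 (Exact realization).** *There is an absolute constant $K$ such that, for $n\ge3$ and every network (2), the following are equivalent.*

*(i) The network is balanced.*

*(ii) For every smooth Lipschitz $\sigma$, there is an architecture $\mathfrak a$ with $\Phi^\sigma\in\mathcal T_{\mathfrak a}(\sigma)$.*

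*(iii) For every function $\sigma:\mathbb R\to\mathbb R$ and every $L\ge Kn^2d^2M$,*

$$\Phi^\sigma\in\mathcal T_{(2d+1,\,L,\,1,\,1,\,1)}(\sigma).$$

*For shared families with fixed $\sigma,A_j,D_j,b_j$, the parameters in (iii) can be chosen as affine functions of $(c_0,\dots,c_m)$.*

**Remark 3.3 (Two tokens).** For $n=2$, the equivalence holds with $2d+2$ in place of $2d+1$.

**Corollary 3.4 (One padding token).** *For every network (2) and every $\sigma$, some transformer $T$ on $n+1$ tokens, with $w=2d+1$, $H=t=q=1$ and depth $O(n^2d^2M)$, satisfies $T(X,0)=(\Phi^\sigma(X),0)$ for all $X$.*

### 3.2 ReLU networks

Write $\operatorname{osc}Z=\max_{i,j}|z_i-z_j|$. Piecewise affine maps are understood to have finitely many polyhedral pieces.

**Theorem 3.5 (Piecewise affine maps).** *A continuous piecewise affine map $f:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ is a ReLU transformer if and only if*

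$$\sup_{x\in\mathbb R^d}\operatorname{osc}f(x\mathbf 1^\top)<\infty.\tag{4}$$

*In that case one can take $w=2d+2$ and $H=t=q=1$. On any compact set, every continuous piecewise affine map agrees with a transformer of these dimensions.*

## 4 OPTIMALITY

The proofs are in Appendix B.2. Our test family is

$$\Psi_i(X)=\sum_{j=1}^mc_j\arctan(\langle A_j,X\rangle+i),\quad c_j=(1,j,\dots,j^{d-1})^\top,\quad \operatorname{vec}A_j=(1,j,\dots,j^{N-1})^\top.\tag{5}$$

### 4.1 Minimal width

**Theorem 4.1 (Minimal width).** *Let $n\ge3$ and $m\ge8nN$. If $T\in\mathcal T_{(w,L,H,t,q)}(\arctan)$ agrees with $\Psi$ on a nonempty open set, then $w\ge2d+1$.*

### 4.2 Minimal depth

Fix $m,w,H,t,q$. Let $L_{\min}$ be the least $L$ such that, for every $\sigma$, the class $\mathcal T_{(w,L,H,t,q)}(\sigma)$ contains all shared families of hidden width $m$.

**Theorem 4.2 (Minimal depth).** *Let $m\ge8nN$.*

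*(a) (Wide case.) If $w\ge4N$, then for all $H,t,q$,*

$$\max\Big\{\frac mq,\ \log_{H+1}n,\ \frac{N-d}{Ht}\Big\}\le L_{\min}\le\frac mq+\log_{H+1}n+\frac{2N}{Ht}+6.$$

*(b) (Narrow case.) If $3d+3\le w<4N$, $t\le w$ and $q\le4\min\{w,Ht\}$, then, with absolute constants,*

$$L_{\min}\asymp\frac mq+\frac{mN}{wHt}.$$

The standard proportions $Ht=w$, $q=4w$ satisfy the conditions on $t$ and $q$ in (b).

**Remark 4.3 (Comparison).** The construction of Anonymous (2026) spends $\lceil n\lceil d/t\rceil/H\rceil$ blocks each time it gathers the input. For $H=1$ and $3d+3\le t=q=w\le N$, its depth has order $mn/w$. The optimum has order $mnd/w^2$, which is smaller by the factor $w/d$.

### 4.3 Balance on bounded domains

Restricting to a bounded domain does not remove the balance condition. For the arctangent, the only extra freedom comes from oddness.

**Proposition 4.4 (Local realization).** *The map $\Phi^{\arctan}$ agrees with an arctangent transformer on some nonempty open set if and only if $S_\alpha-S_{-\alpha}$ has equal columns for every $\alpha\ne0$.*

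**Remark 4.5 (Scope).** Our width and depth lower bounds are proved for the arctangent, so they constrain every realization theorem that covers this activation. They do not exclude savings for special activations such as ReLU, or for approximate realization. We do not claim that the depth in Theorem 3.2 is optimal in $n$ and $d$.

## 5 APPROXIMATION AT WIDTH $2d+1$

Approximation results for shared families now hold at the smaller width. We record two of them. Let $\mathfrak a_L=(2d+1,L,1,1,1)$.

**Corollary 5.1.** *Let $n\ge3$.*

*(a) If $\sigma$ is continuous and nonpolynomial, then $\bigcup_L\mathcal T_{\mathfrak a_L}(\sigma)$ is dense in the continuous maps, uniformly on compact sets.*

*(b) Let $\sigma$ be smooth and nonpolynomial, $s\in\mathbb N$, $1\le p<\infty$, and let $B\subset\mathbb R^{d\times n}$ be a ball. On the unit ball of $W^{s,p}(B;\mathbb R^{d\times n})$, an affine, $L^p$-continuous choice of the parameters of $\mathfrak a_L$ achieves $L^p$ error at most $CP_{\mathfrak a_L}^{-s/N}$, with $C$ independent of $L$.*

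The exponent in (b) is optimal under continuous selection (Anonymous, 2026, Theorem 6.1).

## AI USE STATEMENT

This manuscript, including its proofs, was written by Claude (Anthropic).

## A NOTATIONS

Activations and maxima act entrywise, and $\langle A,X\rangle=\operatorname{tr}(A^\top X)$. In $\mathbb R^n$, the standard basis is $e_1,\dots,e_n$, the all-ones vector is $\mathbf 1$, and $\rho=(1,\dots,n)^\top$. Rows of states are regarded as column vectors in $\mathbb R^n$. Put

$$J=\tfrac1n\mathbf 1\mathbf 1^\top,\qquad \mathfrak A=\{G\in\mathbb R^{n\times n}:G\mathbf 1\in\mathbb R\mathbf 1\}.$$

The set $\mathfrak A$ is an algebra, and it contains the inverses of its invertible elements. The imaginary unit is $\mathrm i$. Constants in $O(\cdot)$ are absolute.

## B PROOFS

### B.1 Proofs for Section 3: Exact realization

#### B.1.1 Linear algebra with one positional coordinate

The state has input rows $x^1,\dots,x^d$, output rows $y^1,\dots,y^d$, and a positional row $p$. Initially the $x^a$ are the rows of $X$, $y^b=0$ and $p=\rho$. The readout returns the output rows.

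A *move* is a composition of blocks with $H=t=q=1$ that maps states with $p=\rho$ to states with $p=\rho$. Rows not mentioned in its description are unchanged. Zero weights switch off either sublayer of a block, so identity blocks can always be appended.

**Lemma B.1 (Linear moves).** *Let $r,r'$ be distinct rows other than $p$. The following are moves of $O(n^2)$ blocks:*

*(a) $r\leftarrow r+Gr'$, for $G\in\mathfrak A$;*

*(b) $r\leftarrow r+v$, for $v\in\mathbb R^n$;*

*(c) $(r,r')\leftarrow(Gr,G^{-1}r')$, for invertible $G\in\mathfrak A$;*

*(d) $r\leftarrow Gr$, for $G$ in a fixed neighbourhood of $I$ in $\mathfrak A$.*

*Proof.* Put $\pi(\tau)=\operatorname{softmax}(\tau\rho)$. For $\lambda\ne0$ and $\mu\in\mathbb R$, let $\Pi^{\lambda,\mu}$ have rows $\pi(\lambda i+\mu)$, $1\le i\le n$.

Add $\mu/\lambda$ to every entry of $p$ using $b_2$. Apply a head with queries $\lambda p_i$ and keys $p_j$, and then subtract $\mu/\lambda$. The scores are $(\lambda i+\mu)(j+\mu/\lambda)$, so these three blocks perform

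$$r\leftarrow r+\beta\,\Pi^{\lambda,\mu}r''\tag{6}$$

for any $\beta\in\mathbb R$ and any row $r''$, including $r''=r$. When $r''=p$, the head also adds $\beta(\mu/\lambda)\mathbf 1$ to $r$, which we cancel with the bias.

The matrices $\Pi^{\lambda,\mu}$ lie in $\mathfrak A$, and we claim that they span it. Let $R$, with rows $R_i$, be orthogonal to all of them, and put $f_i(\tau)=\langle R_i,\pi(\tau)\rangle$. Then $\sum_if_i(\lambda i+\mu)\equiv0$. Applying $\prod_{k\ne i}(\partial_\lambda-k\partial_\mu)$ gives $f_i^{(n-1)}=0$. Since $f_i$ is bounded, it is a constant $\kappa_i$, and $\sum_i\kappa_i=0$. The identity $\sum_j(R_{ij}-\kappa_i)e^{\tau j}\equiv0$ gives $R=\kappa\mathbf 1^\top$. Hence $\langle R,G\rangle=\kappa^\top G\mathbf 1=0$ for all $G\in\mathfrak A$, proving the claim.

Choose a basis $\Pi_1,\dots,\Pi_k$ of $\mathfrak A$ among these matrices, with $k\le n^2$. Expanding $G$ in this basis and using (6) proves (a). The same argument with $r''=p$ and $G=v(e_2-e_1)^\top$ proves (b).

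For (c) we use Whitehead's factorization. The moves $r\leftarrow r+Gr'$, $r'\leftarrow r'-G^{-1}r$, $r\leftarrow r+Gr'$ send $(r,r')$ to $(Gr',-G^{-1}r)$. Apply them first with $-I$ in place of $G$, and then with $G$.

Finally, the map $\beta\mapsto\prod_l(I+\beta_l\Pi_l)$ from $\mathbb R^k$ to $\mathfrak A$ has invertible derivative at $0$. Its image contains a neighbourhood of $I$, so (6) with $r''=r$ proves (d). □

#### B.1.2 Evaluating neurons without a working row

Every vector of $n$ affine forms with a common slope can be written as

$$\mathbf u=\sum_{a=1}^dG_ax^a+v,\qquad G_a\in\mathfrak A,\quad v\in\mathbb R^n.\tag{7}$$

Call $\mathbf u$ *admissible* in either of two cases:

(I) some $G_a$ is invertible;

(II) $G_aJ=JG_a=0$ for all $a$, and some $G_a$ has rank $n-1$.

**Lemma B.2 (Evaluation).** *For admissible $\mathbf u$, $\Gamma\in\mathfrak A$ and $\theta\in\mathbb R$, the update $y^b\leftarrow y^b+\theta\,\Gamma\sigma(\mathbf u)$ is a move of $O(n^2d)$ blocks. The number $\theta$ enters only the matrices $B_2$, and does so linearly.*

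*Proof.* Let the distinguished index be $a=1$. Put $(G,v')=(G_1,v)$ in case (I), and $(G,v')=(G_1+J,\,v+\rho)$ in case (II). In both cases $G$ is invertible. By Lemma B.1(c), then (a) and (b), we replace $x^1$ and $y^b$ by

$$x'=Gx^1+\sum_{a\ge2}G_ax^a+v',\qquad y'=G^{-1}y^b.$$

We can now add any multiple of $\sigma(\mathbf u)$ to $y'$. In case (I), $x'=\mathbf u$, and one feed-forward sublayer does this. In case (II), first add $Jx'$ to $p$ using a head with $W_Q=0$. Then

$$x'-p=\mathbf u-J(v+\rho).$$

The last term is a fixed multiple of $\mathbf 1$, which $b_1$ cancels, so the feed-forward unit can evaluate $\sigma(\mathbf u)$. A second head with $W_Q=0$ subtracts $Jx'$ and restores $p$.

Put $Q=I+\varepsilon G^{-1}\Gamma$, with $\varepsilon>0$ so small that Lemma B.1(d) applies to $Q$ and $Q^{-1}$. Perform

$$y'\leftarrow Q^{-1}y',\qquad y'\leftarrow y'+\tfrac\theta\varepsilon\sigma(\mathbf u),\qquad y'\leftarrow Qy',\qquad y'\leftarrow y'-\tfrac\theta\varepsilon\sigma(\mathbf u).$$

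This adds $\theta G^{-1}\Gamma\sigma(\mathbf u)$ to $y'$. Undoing the initial linear moves completes the proof. □

**Lemma B.3 (A common partner).** *Let $n\ge3$, and let $\mathcal U$ be a finite set of nonconstant affine forms of slope $\alpha$. There is an affine form $h$ such that, for each $u\in\mathcal U$, some admissible vector has first two entries $u,h$.*

*Proof.* Write $u=\sum_a\langle r_a,x^a\rangle+b$. We choose $h=\sum_a\langle s_a,x^a\rangle$ with $\langle s_a,\mathbf 1\rangle=\alpha_a$, and take $v=be_1$ in (7).

Suppose $\alpha_a\ne0$ for some $a$. Choose $s_a$ different from the vector $r_a$ of every $u\in\mathcal U$. Then $r_a,s_a$ are linearly independent. They extend to a basis of $\mathbb R^n$ inside the hyperplane $\langle\cdot,\mathbf 1\rangle=\alpha_a$, and we take this basis as the rows of $G_a$. For $a'\ne a$, take the rows $r_{a'},s_{a'},\dots,s_{a'}$. This gives case (I).

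Suppose $\alpha=0$. As $\dim\mathbf 1^\perp\ge2$, each $s_a\in\mathbf 1^\perp$ can be chosen outside the finitely many subspaces $\mathbb Rr_a$. Given $u$, pick $a$ with $r_a\ne0$. Let the first $n-1$ rows of $G_a$ be a basis of $\mathbf 1^\perp$ starting with $r_a,s_a$. For $a'\ne a$, let them be $r_{a'},s_{a'},0,\dots,0$. In every matrix, let the last row be minus the sum of the others. This gives case (II). □

#### B.1.3 Proof of the exact realization theorem

*Proof of Theorem 3.2.* Clearly (iii) implies (ii).

*(i) implies (iii).* Absorb the constant neurons into $C_0$. This does not change $S_\alpha$ for $\alpha\neq0$.

Suppose first that $S_0$ also has equal columns. For each slope $\alpha$ that occurs, take $h$ from Lemma B.3 and write

$$\sum_{\alpha(u_j)=\alpha}C_j\sigma(u_j)=\sum_{\alpha(u_j)=\alpha}C_j\big(\sigma(u_j)-\sigma(h)\big)+S_\alpha\sigma(h).\tag{8}$$

Lemma B.2 with $\Gamma=v(e_1-e_2)^\top$ adds $\theta v(\sigma(u_j)-\sigma(h))$ to an output row, for any $v\in\mathbb R^n$. With $\Gamma=\mathbf 1e_2^\top$ it adds $\theta\mathbf 1\sigma(h)$. Thus each term on the right of (8) is added to the output by $d$ such moves. Lemma B.1(b) adds $C_0$. The total is $O(n^2d^2M)$ blocks.

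Shared families fall under this case. For them take $v=e_i$, so that every $\theta$ is linear in $(c_1,\dots,c_m)$, and place $C_0$ in the output rows of $P_{\rm pos}$. No other parameter depends on the output weights. This proves the assertion on affine dependence.

Now suppose that some row $S_0^b$ is not a multiple of $\mathbf 1$. We begin with an extra step, while the output rows are still zero. Choose an invertible $G$ with $G\mathbf 1=\mathbf 1$ and $Ge_1=S_0^b$, and put

$$x'=Gx^1,\qquad h_0=x'_1-x'_2,\qquad \zeta=\sigma(h_0)-\sigma(0),\qquad \Gamma_0=e_1(e_1-e_2)^\top.$$

The form $h_0$ is nonconstant and has slope zero. Transform the pair $(x^1,y^b)$ as follows:

$$(x^1,0)\to(x',0)\to(x',h_0e_1)\to(x'-\zeta e_1,h_0e_1)\to(x'-\zeta e_1,\zeta e_1)\to(x',\zeta e_1)\to(x^1,\zeta S_0^b).$$

The first and last arrows are Lemma B.1(c). The second adds $\Gamma_0$ times the first row to the second row, and the fourth subtracts $\Gamma_0$ times the first row. The third is the feed-forward update that adds $\sigma(0)\mathbf 1-\sigma(y^b)$ to the first row. The fifth adds the second row to the first.

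Since $S_0^b\notin\mathbb R\mathbf 1$, we have $\mathfrak AS_0^b=\mathbb R^n$. Lemma B.1(a) therefore fills the other output rows so that the output is $\zeta S_0$. The remaining network $\Phi^\sigma-\zeta S_0$ has at most $M+1$ neurons, and its total output weight at slope zero vanishes. The moves of the first case add it to the output.

*(ii) implies (i).* Each column of a head's output lies in the convex hull of its value vectors. Hence an attention sublayer increases $\operatorname{osc}$ by at most a fixed factor. For Lipschitz $\sigma$, the same holds for a feed-forward sublayer, and it holds for the readout. The embedding of $x\mathbf 1^\top$ has oscillation $\operatorname{osc}P_{\rm pos}$. Therefore every transformer with Lipschitz activation satisfies (4).

Fix a slope $\alpha_*\ne0$ of the network. Choose $x_0$ such that the numbers $\lambda_\alpha=\langle\alpha,x_0\rangle$ are distinct for the slopes that occur, and $\lambda_{\alpha_*}=1$. Let $\chi\in C_c^\infty((1/2,2))$ equal $1$ at $1$ and vanish at all other $\lambda_\alpha$. Take $R\ge4$ so large that $\lambda_\alpha R^e\notin(1/2,2)$ for all these $\alpha$ and all integers $e\ne0$. The summands of

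$$\sigma(u)=\sum_{k\ge1}R^k\chi(u/R^k)$$

have disjoint supports, so $\sigma$ is smooth and Lipschitz. Moreover, $\sigma(\lambda_\alpha R^k)=R^k\chi(\lambda_\alpha)$. It follows that $\Phi^\sigma(R^kx_0\mathbf 1^\top)-R^kS_{\alpha_*}$ stays bounded as $k\to\infty$. By (4), $S_{\alpha_*}$ has equal columns. □

*Proof of Remark 3.3.* The proof that (ii) implies (i) did not use $n\ge3$. With one more row, initially zero, Lemma B.1 lets us write any vector (7) into that row and later erase it. The last paragraph of the proof of Lemma B.2, with $G=I$, then gives that lemma without admissibility. In (8), use any $h$ of slope $\alpha$, with $h=0$ when $\alpha=0$. The term $S_0\sigma(0)$ is a constant. □

*Proof of Corollary 3.4.* Append the column $-A_j\mathbf 1$ to each $A_j$, and a zero column to $C_0,\dots,C_M$. All slopes become zero, so Theorem 3.2 applies on $n+1\ge3$ tokens. □

#### B.1.4 Piecewise affine maps

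*Proof of Theorem 3.5.* Necessity of (4) was shown above, since ReLU is Lipschitz.

For sufficiency, let $\sigma$ be ReLU. Let $\mathcal C$ consist of the entrywise maxima of finitely many vectors (7). This set is closed under sums, maxima and nonnegative multiples. Hence $\mathcal D=\mathcal C-\mathcal C$ is a vector space. It is closed under $\sigma$, because $\sigma(\phi-\psi)=\max(\phi,\psi)-\psi$.

Use one additional row $r$, initially zero. For any $\mathbf u$ as in (7), the moves

$$r\leftarrow r-\mathbf u,\qquad r\leftarrow r+\sigma(-r),\qquad r\leftarrow r+\mathbf u$$

replace $r$ by $\max(r,\mathbf u)$. So we can build any element of $\mathcal C$ in $r$ and add it, with either sign, to an output row. We then erase it by $r\leftarrow r+\sigma(-r)$ followed by $r\leftarrow r-\sigma(r)$. It remains to show that each row of $f$ belongs to $\mathcal D$.

Every scalar continuous piecewise affine function $g$ is a difference of two maxima of finitely many affine forms (Kripfganz & Schulze, 1987). Thus $g\mathbf 1\in\mathcal D$. Since $f$ is Lipschitz and satisfies (4), there is $\kappa>0$ such that, for all $b,k$,

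$$|f_{bk}(X)-f_{b1}(X)|\le\Delta(X):=\max_{a,j,\pm}\kappa\big(1\pm(X_{aj}-X_{a1})\big).$$

The forms in this maximum have slope zero, so $\Delta\,(\mathbf 1-e_k)\in\mathcal C$. For $g=f_{bk}-f_{b1}$ we obtain

$$ge_k=\sigma\big(g\mathbf 1-\Delta\,(\mathbf 1-e_k)\big)-\sigma\big(-g\mathbf 1-\Delta\,(\mathbf 1-e_k)\big)\in\mathcal D.$$

Row $b$ of $f$ is $f_{b1}\mathbf 1+\sum_k(f_{bk}-f_{b1})e_k$, so it lies in $\mathcal D$.

For the last assertion, clip the entries of $f$ to an interval containing their values on the compact set. The clipped map is bounded, so it satisfies (4). □

### B.2 Proofs for Section 4: Optimality

#### B.2.1 Freezing and deforming an exact realization

Let $\sigma=\arctan$, and suppose a transformer $T$ agrees with a network $\Phi$ on a nonempty open set. Both are real analytic, so they agree everywhere. By merging neurons and absorbing constants, we may assume that all $u_j$ are nonconstant, that $u_j\ne\pm u_{j'}$ for $j\ne j'$, and that all $C_j\ne0$ for $j\geq1$. This does not change $S_\alpha-S_{-\alpha}$. The test family (5) already has these properties.

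List as *gates* the $M$ neurons of $\Phi$, followed by the softmax exponentials and hidden units of $T$ in order of evaluation. A hidden unit gives one gate at each token. Gate $k$ computes $g_k(X)=\exp u_k(X)$ or $g_k(X)=\arctan u_k(X)$, where $u_k$ is its argument.

Replace the value of each gate by a real variable $\gamma_k$, required to be positive for exponential gates. Every quantity in $T$ and $\Phi$ becomes an *expression*: a polynomial in $(X,\gamma)$ divided by a product of softmax denominators. The argument $U_k(X,\gamma)$ of gate $k$ involves only earlier gates, and $u_k(X)=U_k(X,g(X))$. For fixed $\gamma$, the attention matrices are constant and row-stochastic, and the feed-forward outputs are constant. Hence all states, and all arguments of arctangent gates, are then affine in $X$.

A *relation* is an equation satisfied by $\gamma=g(X)$ for every $X$ and having one of the forms

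$$\sum_{\text{exponential gates}}n_k\log\gamma_k=\kappa,\qquad\sum_{\text{arctangent gates}}n_k\gamma_k=\kappa\qquad(n_k\in\mathbb Z,\ \kappa\in\mathbb R).$$

Let $\mathcal V_k$ be the set of $(\gamma_1,\dots,\gamma_k)$ satisfying all relations among the first $k$ gates. Let $\mathcal V$ be this set for the full list.

We use the following case of Ax (1971, Theorem 3). *If complex-valued real-analytic functions $f_1,\dots,f_r$ on $\mathbb R^N$ are $\mathbb Q$-linearly independent modulo constants, then*

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ge r+\operatorname{rank}(\partial_\nu f_l)_{l,\nu}.$$

**Lemma B.4 (Freezing).** *Let $R$ be an expression in $X$ and the first $k$ gates, with complex coefficients. If $R(X,g(X))\equiv0$, then $R(X,\gamma)=0$ for all $X$ and all $\gamma\in\mathcal V_k$.*

*Proof.* We may assume that $R$ is a polynomial. Among the first $k$ gates, choose a maximal set $\mathcal E$ of exponential gates whose logarithms are $\mathbb Q$-linearly independent modulo constants. Choose likewise a maximal set $\mathcal F$ of arctangent gates whose values are independent in this sense.

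The functions

$$\log g_l\ \ (l\in\mathcal E),\qquad 2\mathrm ig_l\ \ (l\in\mathcal F),\qquad\lambda X_{ai}\ \ (a\le d,\ i\le n)$$

are independent in the same sense for all but countably many real $\lambda$. Indeed, real and imaginary parts separate, and each nonzero rational coefficient vector excludes at most one $\lambda$. Fix such a $\lambda\ne0$. The Jacobian has rank $N$, so Ax's theorem gives transcendence degree at least $|\mathcal E|+|\mathcal F|+2N$.

Discarding the $N$ generators $e^{\lambda X_{ai}}$ lowers this degree by at most $N$. All other generators lie in $\mathbb C(X,g_1,\dots,g_k)$, since $\log g_l=u_l$ for exponential gates and $e^{2\mathrm ig_l}=(1+\mathrm iu_l)/(1-\mathrm iu_l)$ for arctangent gates. By maximality, this field is algebraic over $\mathbb C(X,g_{\mathcal E},g_{\mathcal F})$. Hence the entries of $X,g_{\mathcal E},g_{\mathcal F}$ are algebraically independent.

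Maximality also gives an integer $\nu\ge1$ with the following property. On $\mathcal V_k$, each exponential variable is a constant times a Laurent monomial in $\gamma_{\mathcal E}^{1/\nu}$, and each arctangent variable is an affine function of $\gamma_{\mathcal F}$. Substitution turns $R$ into a Laurent polynomial in $X,\gamma_{\mathcal E}^{1/\nu},\gamma_{\mathcal F}$. It vanishes at the algebraically independent functions $X,g_{\mathcal E}^{1/\nu},g_{\mathcal F}$, so it is zero. □

In particular, a relation among the first $k$ gates yields, according to its type,

$$\sum_ln_lU_l=\kappa\qquad\text{or}\qquad\prod_l\Big(\frac{1+\mathrm iU_l}{1-\mathrm iU_l}\Big)^{n_l}=e^{2\mathrm i\kappa}\qquad\text{on }\mathbb R^{d\times n}\times\mathcal V_{k-1}.\tag{9}$$

To see this, note that the identity holds at $\gamma=g(X)$ and involves only the first $k-1$ variables. Clear denominators and apply Lemma B.4.

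Call a hidden-unit gate $k$ of $T$ a *copy* of neuron $j$ if $u_k\equiv u_j$ or $u_k\equiv-u_j$. By analyticity, there is a point $X_0$ at which none of the functions $u_k\pm u_j$ vanishes unless it vanishes identically. The *frozen* computation is the one with $\gamma=g(X_0)$.

For an arctangent gate, let $v_k=U_k(\cdot,g(X_0))$ be its frozen argument, a real affine form. For $j\le M$ and either choice of sign,

$$v_k=\pm u_j\iff u_k=\pm u_j.\tag{10}$$

The forward implication follows by evaluating at $X_0$, and the reverse one from Lemma B.4.

For a nonconstant real affine form $v$, put $\epsilon^v_k=\pm1$ if $k$ is an arctangent gate with $v_k=\pm v$, and $\epsilon_k^v=0$ otherwise.

**Lemma B.5 (Free directions).** *Every arctangent relation satisfies $\sum_kn_k\epsilon_k^v=0$. Hence $\mathcal V+\mathbb R\epsilon^v=\mathcal V$.*

*Proof.* By (9), the rational function $\prod_k\big((1+\mathrm iv_k)/(1-\mathrm iv_k)\big)^{n_k}$ is constant. If the irreducible polynomial $1+\mathrm iv$ divides $1+\mathrm iv'$, with $v'$ real affine, then $1+\mathrm iv'=(a+\mathrm ib)(1+\mathrm iv)$ for real constants $a,b$. Real parts give $1=a-bv$, so $b=0$, $a=1$ and $v'=v$. The order of $1+\mathrm iv$ in the product is therefore $\sum_kn_k\epsilon_k^v$, and this order is zero. □

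**Lemma B.6 (Deformation).** *Let $\delta\in\mathbb R^M$. Run $T$ with the following change: add $\pm\delta_j$ to the value of every copy of neuron $j$, with the sign in $u_k=\pm u_j$. All later quantities, including attention weights, are recomputed. Then every copy keeps its argument $\pm u_j(X)$, and the output is*

$$\Phi(X)+\sum_{j=1}^M\delta_jC_j.$$

*In particular, every neuron of $\Phi$ has a copy in $T$.*

*Proof.* Define $g^\delta(X)$ recursively, according to the type of gate, by

$$g^\delta_k=\exp U_k(X,g^\delta)\qquad\text{or}\qquad g_k^\delta=\arctan U_k(X,g^\delta)+\sum_j\delta_j\epsilon_k^{u_j}.$$

By (10), this is the modified computation on the gates of $T$. On the gates of $\Phi$ it gives $g_j^\delta=g_j+\delta_j$.

We show by induction that $(g_1^\delta,\dots,g_k^\delta)\in\mathcal V_k$ for all $X$ and $\delta$. Assume this for $k-1$, and take a relation among the first $k$ gates. Then (9) holds at $g^\delta$. For an exponential relation, this is the required equation. For an arctangent relation, it gives

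$$\sum_ln_l\arctan U_l(X,g^\delta)\in\kappa+\pi\mathbb Z.$$

The left side is continuous in $\delta$ and equals $\kappa$ at $\delta=0$, so it always equals $\kappa$. The added shifts cancel by Lemma B.5. This completes the induction.

Now apply Lemma B.4 at $\gamma=g^\delta(X)$ to the expression for $T-\Phi$, and to $U_k\mp u_j$ for each copy. This gives the two assertions. If neuron $j$ had no copy, changing $\delta_j$ would leave the output unchanged, contradicting $C_j\ne0$. □

#### B.2.2 Minimal width

*Proof of Theorem 4.1.* We find a block at which the state must hold both a full input and a full partial output, and then use the permutation symmetry of the remaining blocks.

Suppose $w\le2d$, so that $w<N$. Neuron $(j,i)$ of $\Psi$ has argument $u_{ji}=\langle A_j,X\rangle+i$ and output matrix $c_je_i^\top$. By the Vandermonde determinant, any $N$ of the $A_j$ are linearly independent, and so are any $d$ of the $c_j$.

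*Choosing the block.* Let $\tau(j,i)$ be the last block containing a copy of neuron $(j,i)$. Let $\ell$ be the least index such that the matrices $c_je_i^\top$ with $\tau(j,i)\le\ell$ span $\mathbb R^{d\times n}$. By minimality, there is $i_0$ such that fewer than $d$ indices $j$ have $\tau(j,i_0)<\ell$.

At a given block and token, all hidden-unit arguments are affine functions of the same $w$ coordinates. Their gradients at $X=0$ span at most $w$ dimensions. As $w<N$, copies at that block and token involve at most $w$ indices $j$. Thus at most $nw\le2N$ indices have $\tau(j,i_0)=\ell$.

More than $m-3N>nN$ indices therefore have $\tau(j,i_0)>\ell$. So some token $i_*$ carries, in blocks after $\ell$, copies of $(j,i_0)$ for $N$ different indices $j$. Fix $N$ such copies.

*Reading the state.* Let $F:\mathbb R^{w\times n}\to\mathbb R^{d\times n}$ be the map formed by the blocks after $\ell$ and the readout. The arguments of the chosen copies are analytic functions $\omega_j(Z)$ of the state $Z\in\mathbb R^{w\times n}$ after block $\ell$. Let $\xi(Z)$ be the unique solution $X$ of the $N$ affine equations $\pm u_{ji_0}(X)=\omega_j(Z)$, with the signs of the copies. Then $\Theta=(\xi,F)$ is analytic on all of $\mathbb R^{w\times n}$.

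Blocks commute with permutations of tokens. Hence $F$ is equivariant, and $\xi$ is invariant under every permutation that fixes $i_*$.

*Prescribing the state.* Choose a linear map $Y\mapsto\delta(Y)$, supported on the neurons with $\tau\le\ell$, such that $\sum_{j,i}\delta_{ji}(Y)c_je_i^\top=Y$. Let $\psi(X,Y)$ be the state after block $\ell$ in the computation of Lemma B.6, with input $X$ and shifts $\delta(Y-\Psi(X))$. This map is analytic on $\mathbb R^{2N}$. No gate after block $\ell$ is shifted, so Lemma B.6 gives

$$\Theta(\psi(X,Y))=(X,Y).$$

Differentiating yields $nw\ge2N$. Hence $w=2d$, and $\psi$ is a local diffeomorphism. The identity $\psi\circ\Theta=\mathrm{id}$ holds on the open image of $\psi$, and so everywhere by analyticity. In particular, $D\Theta(0)$ is injective.

*Symmetry.* Since $n\ge3$, there are distinct tokens $i,i'\ne i_*$. Exchanging them negates every element of

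$$W=\{z(e_i-e_{i'})^\top:z\in\mathbb R^w\}.$$

By invariance, $D\xi(0)$ vanishes on $W$. By equivariance, $DF(0)$ maps $W$ into the $d$-dimensional space $\{y(e_i-e_{i'})^\top:y\in\mathbb R^d\}$. Since $\dim W=2d$, this contradicts the injectivity of $D\Theta(0)$. □

#### B.2.3 Minimal depth

*Proof of Theorem 4.2, lower bounds.* Suppose that $\mathcal T_{\mathfrak a}(\arctan)$ contains all shared families of hidden width $m$, and let $T$ realize $\Psi$.

*Hidden units.* Each of the $nm$ neurons has a copy, and no gate is a copy of two neurons. There are $nLq$ hidden-unit gates, so $L\ge m/q$.

*Heads.* Some token $i_*$ carries copies for $N$ different indices $j$. In the frozen computation, consider the linear parts in $X$ of this token's states after the $L$ attention sublayers. By (10), they determine $N$ independent forms $\langle A_j,X\rangle$, and so they determine $X$.

These linear parts are determined by column $i_*$ of $X$ and by the linear parts of the $LHt$ scalar head outputs at this token. Hence $d+LHt\ge N$.

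Next, a frozen block acts on linear parts by $Z\mapsto\sum_{h=0}^HV_hZ\Pi_h^\top$, where $V_h=W_O^hW_V^h$ for $h\ge1$, and $V_0,\Pi_0$ are identities. Expand the composition of the blocks. All the linear parts above depend on $X$ only through the vectors

$$X\,\Pi_{1,h_1}^\top\cdots\Pi_{L,h_L}^\top e_{i_*},\qquad(h_1,\dots,h_L)\in\{0,\dots,H\}^L,$$

where $\Pi_{\ell,h}$ belongs to block $\ell$. Shorter products are included by taking trailing zeros. If $(H+1)^L<n$, some nonzero $X$ makes all these vectors vanish. Therefore $L\ge\log_{H+1}n$.

*Parameters.* Let the $A_j$ in (5) vary. The $(1,1)$ output entry is $\phi_A=\sum_j\arctan u_{j1}$. Its $mN$ derivatives with respect to $A$ are $X_{ai}/(1+u_{j1}^2)$. At the test family they are linearly independent, because the numerators are linear and the denominators are pairwise nonproportional irreducible real quadratics.

Consequently there are $mN$ inputs $X_\nu$ such that $A\mapsto(\phi_A(X_\nu))_\nu$ has invertible derivative at the test family. Its image has nonempty interior. By assumption, this image lies in that of a smooth map $\mathbb R^{P_{\mathfrak a}}\to\mathbb R^{mN}$. Hence $P_{\mathfrak a}\ge mN$.

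In case (b), $w(2d+n)\le8N^2\le mN/2$ and $4Htw+2qw+q+w\le17Htw$. By (1), $L\ge mN/(34wHt)$. This proves all the lower bounds. □

*Proof of Theorem 4.2, upper bounds.* Use $d$ input rows, $d$ output rows, and three positional rows holding $(1,i,i^2)$ at token $i$. Put

$$s=w-2d-3,\qquad r=\lceil s/2\rceil,\qquad k=\max\big\{1,\ \min\{n,\lfloor t/d\rfloor,\lceil s/(2d)\rceil\}\big\}.$$

Of the $s$ remaining rows, $r$ are working rows. Another $(k-1)d\le\lfloor s/2\rfloor$ form *slots* $1,\dots,k-1$, each of $d$ rows. All of these start at zero. Slot $0$ is the input. The parameter $\beta>0$ below will be fixed at a large finite value.

*Packing.* This step is needed only if $k\ge2$, in which case $t\ge kd\ge2$. Suppose slots $0,\dots,\kappa-1$ are filled, with $\kappa<k$. Give head $h$ the query $(2\beta(i+h\kappa),-\beta)$ and the key $(j,j^2)$. As $\beta\to\infty$, token $i$ attends to token $\min\{i+h\kappa,n\}$. The head reads all filled slots and writes its average of slot $a$ into slot $a+h\kappa$, if that slot exists.

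Each block multiplies the number of filled slots by $H+1$, until all are filled. After $\lceil\log_{H+1}k\rceil$ blocks, slot $a$ at token $i$ is a linear function of $X$ that tends to column $\min\{i+a,n\}$ of $X$ as $\beta\to\infty$.

*Gathering.* For each $j_0\in\{1,k+1,2k+1,\dots\}$ with $j_0\le n$, average all slots with the scores $\beta(2j_0j-j^2)$. These scores need one query coordinate and do not depend on the receiving token. The averages form a linear map $\Lambda_\beta(X)$ whose limit lists every column of $X$. Injectivity is an open condition, so we can fix a finite $\beta$ for which $\Lambda_\beta$ is injective.

Computing $\Lambda_\beta$ takes $H'=\lceil n/k\rceil\lceil kd/t\rceil$ heads. Every linear function of $X$ factors through $\Lambda_\beta$. By choosing the output projections, we can therefore add any linear function of $X$ to the working rows, exactly and at all tokens, in $\lceil H'/H\rceil$ blocks. The slots remain unchanged.

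If $t<d$, then $H'\le2N/t$. If $t\ge d$, then $kd\le t$ and $k\ge\min\{n,t/(2d),s/(2d)\}$. In both cases,

$$H'\le1+\max\{1,\ 2N/t,\ 2N/s\}.\tag{11}$$

*Wide case.* Here $s\ge2N-1$, so $r\ge N$. Gather $\operatorname{vec}X$ once into the working rows. By (11), this takes at most $4+2N/(Ht)$ blocks. Each further block evaluates $q$ summands of (3), reading $i$ from the positional rows, and adds them to the output. The last bias adds $c_0$. The total depth is at most

$$\lceil\log_{H+1}n\rceil+4+\frac{2N}{Ht}+\Big\lceil\frac mq\Big\rceil,$$

which proves (a).

*Narrow case.* Here $s\ge d$, so $t\le w\le6s$ and $r\ge w/12$. By (11), one gathering takes at most $3+12N/(Ht)$ blocks. Split the $m$ summands into groups of at most $r$. For each group, one gathering replaces the previous contents of the working rows by the forms $\langle A_j,X\rangle$ of that group. Then $\lceil r/q\rceil$ blocks evaluate the group. As $r\le m$, the depth is at most

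$$n+\frac{2m}r\Big(4+\frac{12N}{Ht}+\frac rq\Big).$$

Since $n\le m/w\le4m/q$, this is $O\big(m/q+mN/(wHt)\big)$, which proves (b). □

#### B.2.4 Local realization

*Proof of Proposition 4.4.* Suppose the condition holds. Using $C\arctan u=-C\arctan(-u)$, arrange that at most one slope from each nonzero pair $\pm\alpha$ occurs. The network is then balanced, and Theorem 3.2 or Remark 3.3 applies.

Conversely, suppose $T=\Phi$ on an open set, and use the notation of Appendix B.2.1. Frozen attention matrices are row-stochastic, so the linear part of every frozen state maps constant sequences to matrices with equal columns. Hence, for a hidden-unit gate, $\alpha(v_k)$ depends on the block and the unit but not on the token.

Fix $\alpha\ne0$ and put $\eta=\sum_{v:\,\alpha(v)=\alpha}\epsilon^v$, a sum with finitely many nonzero terms. Then $\eta_k=\pm1$ for arctangent gates with $\alpha(v_k)=\pm\alpha$, and $\eta_k=0$ otherwise. By Lemmas B.4 and B.5, the expressions for $T$ and $\Phi$ agree at both $\gamma=g(X_0)$ and $\gamma=g(X_0)+\eta$.

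Passing from the first value to the second leaves all attention matrices fixed and changes each feed-forward output by a matrix with equal columns. The output of $T$ therefore changes by a matrix with equal columns. The output of $\Phi$ changes by $S_\alpha-S_{-\alpha}$, which proves the claim. □

### B.3 Proofs for Section 5: Approximation

*Proof of Corollary 5.1.* Under the hypothesis of (a), shared families are dense uniformly on compact sets (Anonymous, 2026, Appendix B.2). Theorem 3.2 realizes each of them.

Under the hypotheses of (b), for each $m$ there are fixed hidden weights in (3) and a linear, $L^p$-continuous choice of $(c_0,\dots,c_m)$ with error at most $C'm^{-s/N}$ on the Sobolev unit ball (Anonymous, 2026, proof of Proposition B.8). Apply Theorem 3.2, including its last assertion, with $m=\lfloor L/(Kn^3d^2)\rfloor$. For fixed $n$ and $d$, (1) shows that $P_{\mathfrak a_L}$ is comparable to $L$. For the finitely many $L$ with $m=0$, take $T=0$ and enlarge $C$. □
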